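\documentclass[12pt,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\one}{\mathbf{1}}

\title{Guess and Confirm:\\ Short Proofs for Covert Online Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit covert online decision making, in which an agent probes a system to identify a hypothesis or a best arm while an adversary tries to detect the probing. Chang and Bloch obtained the error exponents of these two problems through a martingale analysis of policies that adapt after every observation. We give short, self-contained proofs of their four theorems. Our policy spends a negligible fraction of its time making a guess, tests the guess with independent and identically distributed actions, and starts over if the test fails. Its analysis needs only the law of large numbers, the inequalities of Markov and Jensen, and a Taylor expansion. The converses follow from the expected number of times each action is played. For hypothesis testing, the resulting converse holds for all policies, so that the exponent is determined without restriction on the control.
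\end{abstract}

\section{Introduction}

In many decision problems, an agent chooses both which experiments to run and when to stop. When the goal is to select one of finitely many known models, the problem is called \emph{active sequential hypothesis testing} or \emph{controlled sensing} \cite{Chernoff,NAV,NJ}. When the goal is to find the action with the largest unknown mean, it is called \emph{best arm identification} \cite{KCG,GK}. The usual optimal policies for both problems update an estimate after every observation and act as if that estimate were correct.

\emph{Covertness} adds the requirement that an adversary be unable to tell whether the agent is acting at all. In communication, it limits the number of non-null symbols among $n$ to the order of $\sqrt n$ \cite{BGT,Bloch,WWZ}. Related square-root laws hold for fixed-length sensing \cite{TB1,TB2}, for change detection \cite{LB}, and for the control of Markov decision processes \cite{SCG}.

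Chang and Bloch \cite{CB} (see also \cite{CB0}) studied covert sequential testing and covert best arm identification. For each problem they proved an achievable exponent, together with a matching converse for a class of policies. To our knowledge, theirs are the only proofs available. Since their policies adapt at every step but probe at a vanishing rate, the running estimate may be wrong for a long time. Their proof for hypothesis testing bounds the last such time with Freedman's inequality, controls the likelihood accumulated until then, applies Bernstein's inequality afterwards, and passes through an auxiliary policy that never stops. The bandit proof also uses forced exploration, continuity of the optimal allocation, and a time-uniform deviation inequality. Both converses again track the running estimate.

This paper shows that these steps can all be avoided.
\begin{itemize}
\item We attain the exponents of \cite{CB} with a policy that adapts once per round. The guess only has to be consistent, at no particular rate, because Markov's inequality controls the error whatever the guess may be.
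\item We prove the converse for hypothesis testing for arbitrary policies, and the converse for bandits under a subset of the assumptions of \cite{CB}.
\end{itemize}

The ingredients are known, and our contribution is to combine them in the covert setting. Fixing the design after a short first stage goes back to Kiefer and Sacks \cite{KS}. Confirming a tentative decision and repeating upon failure is the scheme of Yamamoto and Itoh \cite{YI}, and appears for bandits as the explore-verify method of Karnin \cite{Karnin}. Without covertness, related fixed-horizon and few-stage procedures are given in \cite{KNM,LJ,Jin}. Our confirmation test is a split likelihood ratio test in the sense of \cite{WRB}. Our converse joins the change of measure of \cite{KCG} to the single-letter covertness bound of \cite{WWZ}, much as \cite{TB2} does for non-adaptive strategies.

Sections~\ref{sec:notation}--\ref{sec:results} give the notation, the model, and the theorems. Section~\ref{sec:tools} proves three elementary lemmas, and Sections~\ref{sec:p1}--\ref{sec:p4} prove the theorems in order.

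\section{Notation}
\label{sec:notation}

Logarithms are natural. We write $\DD(p\Vert q)$ for the relative entropy and $\chi_2(p\Vert q)=\int(dp/dq-1)^2\,dq$; both are infinite unless $p\ll q$. For $w\in\RR_+^K$ we set $|w|=\sum_x w(x)$, and $\one$ is the all-ones vector. Sums over $x$ run from $1$ to $K$, and inequalities between vectors are coordinatewise. The symbol $o_P(1)$ denotes a term that vanishes in probability.

\section{Problem Formulation}
\label{sec:model}

\subsection{General Model Description}

The model is that of \cite{CB}. In slot $t$ the agent chooses an action $X_t\in\{0,\dots,K\}$. Under the parameter $\theta\in\Theta$, given the past and $X_t=x$, the agent observes $Y_t\sim\nu_\theta^x$ and the adversary independently observes $Z_t\sim q_\theta^x$. The null action $0$ is uninformative, that is, $\nu_\theta^0$ does not depend on $\theta$.

A policy consists of a control, a stopping time $\tau$, and a decision $\psi$, all based on the agent's own actions and observations. We describe the control by the \emph{rates} $p_t\in\RR_+^K$, where $p_t(x)$ is the probability that $X_t=x$ given $(X^{t-1},Y^{t-1})$. The null action has probability $1-|p_t|$, and $p_t=0$ for $t>\tau$. Let $T_n\in\RR_+^K$ count the plays of each non-null action in the first $n$ slots. Detectability and error are measured by
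\[
\mathsf D_\theta(n)=\DD\big(P_{Z^n;\theta}\,\Vert\,(q_\theta^0)^{\otimes n}\big),
\qquad
P_{\rm err}=\sup_{\theta\in\Theta}\PP_\theta(\tau<\infty,\ \psi\text{ is incorrect for }\theta).
\]
We fix $\eta>0$ and assume that, for every $\theta$,
\begin{itemize}
\item[(A1)] no mixture of $q_\theta^1,\dots,q_\theta^K$ equals $q_\theta^0$;
\item[(A2)] $\chi_2(q_\theta^x\Vert q_\theta^0)<\infty$ for every $x$.
\end{itemize}

\begin{remark}
Assumption (A1) is stated in \cite{CB}, while (A2) is used there implicitly when the relative entropy is expanded. It always holds for unit-variance Gaussians, and for finite alphabets it means $q_\theta^x\ll q_\theta^0$. It cannot be omitted. Indeed, take finite alphabets, $\Theta=\{1,2\}$ and $K=2$, with $q_\theta^x\ll q_\theta^0$ exactly when $x=\theta$. The time and value of the first probe have the same law under both hypotheses, so no covert policy can probe, although the bound in Theorem~\ref{t1} is positive.
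\end{remark}

\subsection{Covert Active Hypothesis Testing (P1)}

Here $2\le|\Theta|<\infty$, the correct decision is $\theta$, and $\Alt(\theta)=\Theta\setminus\{\theta\}$. We assume $0<\DD(\nu_\theta^x\Vert\nu_\lambda^x)<\infty$ whenever $x\ne0$ and $\lambda\neq\theta$. A sequence $\pi$ of policies, indexed by the time budget $n$, belongs to $\Lambda_1(\eta)$ if for every $\theta$
\[
\lim_{n\to\infty}\PP_\theta(\tau>n)=0
\qquad\text{and}\qquad
\limsup_{n\to\infty}\mathsf D_\theta(n)\le\eta .
\]
(The covertness constraints of \cite{CB} are written with a limit; the upper limit is what is verified there.) The exponents are
\[
\gamma_1(\pi)=\liminf_{n\to\infty}\frac{-\log P_{\rm err}}{\sqrt n},
\qquad
\gamma_1^*=\sup_{\pi\in\Lambda_1(\eta)}\gamma_1(\pi).
\]

\subsection{Covert Best-Arm Identification (P2)}

Here $\Theta=\RR^K$ and $\nu_\theta^x=\mathcal N(\theta(x),1)$, with $\theta(0)=0$. The laws $q^x$ are known unit-variance Gaussians that do not depend on $\theta$. A decision is correct if it is an arm of largest mean. (If $K\ge2$, the null arm may be excluded from this comparison without changing the proofs.) The true bandit $\theta$ has a unique best arm, and $\Alt(\theta)$ is the set of bandits in which that arm is not best.

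Fix $\kappa\in(0,1)$ and let $\tau_{\sup}=\inf\{a:\PP_\theta(\tau>a)<\kappa\}$. A family $\pi$ of policies, indexed by $\delta$, belongs to $\Lambda_2(\eta)$ if
\[
P_{\rm err}\le\delta
\qquad\text{and}\qquad
\limsup_{\delta\to0}\mathsf D_\theta(\tau_{\sup})\le\eta .
\]
The exponents at $\theta$ are
\[
\gamma_2(\pi)=\liminf_{\delta\to0}\frac{\log(1/\delta)}{\sqrt{\tau_{\sup}}},
\qquad
\gamma_2^*=\sup_{\pi\in\Lambda_2(\eta)}\gamma_2(\pi).
\]

\section{Main Results}
\label{sec:results}

In both problems, define
\begin{equation}
I_\theta(w)=\inf_{\lambda\in\Alt(\theta)}\sum_x w(x)\,\DD(\nu_\theta^x\Vert\nu_\lambda^x),
\qquad
\Gamma_\theta=\sqrt{2\eta}\,\max_{\bar P}
\frac{I_\theta(\bar P)}{\sqrt{\chi_2\big(\sum_x\bar P(x)q_\theta^x\,\Vert\,q_\theta^0\big)}},
\label{eq:gamma}
\end{equation}
where $\bar P$ ranges over the distributions on $\{1,\dots,K\}$. The theorems are numbered as in \cite{CB}, and each implies its counterpart there.

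\subsection{Main Results for Covert Active Hypothesis Testing}

\begin{theorem}\label{t1}
In (P1), $\gamma_1^*\ge\min_\theta\Gamma_\theta$.
\end{theorem}

As an illustration, let $\Theta=\{1,2\}$, $K=2$, $q_\theta^0=\mathrm{Ber}(1/2)$ and $q_\theta^1=q_\theta^2=\mathrm{Ber}(3/4)$. For $x\neq0$, let $\nu_\theta^x$ be $\mathrm{Ber}(1/2)$ if $x=\theta$ and $\mathrm{Ber}(1/10)$ otherwise. Then $\Gamma_\theta=\sqrt{8\eta}\log(5/3)$, and the maximizer uses only the action $x=\theta$. The right probe thus depends on the unknown hypothesis, which is why our policy begins with a guess.

\begin{theorem}\label{t2}
Every $\pi\in\Lambda_1(\eta)$ satisfies $\gamma_1(\pi)\le\min_\theta\Gamma_\theta$. Hence $\gamma_1^*=\min_\theta\Gamma_\theta$.
\end{theorem}

In \cite{CB}, this bound is proved for controls that, until stopping, depend only on the current maximum likelihood estimate.

\subsection{Main Results for Covert Best Arm Identification}

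\begin{theorem}\label{t3}
In (P2), $\gamma_2^*\ge\Gamma_\theta$. The bound is approached by policies that do not depend on $\theta$.
\end{theorem}

For the converse, let $\hat\theta_t$ be the vector of empirical means after $t$ slots, an unplayed arm being assigned a fixed value. The following conditions are among those imposed in \cite{CB}.
\begin{itemize}
\item[(B1)] For $t\le\tau$ we have $p_t=\Phi(\hat\theta_{t-1})$, where $\Phi(a)\le(1+D\|a-b\|_\infty)\Phi(b)$ for all $a,b$. The map $\Phi$ may depend on $\delta$, but the constant $D$ does not.
\item[(B2)] $\tau/\EE_\theta\tau\to1$ in $\PP_\theta$-probability as $\delta\to0$.
\end{itemize}

\begin{theorem}\label{t4}
Every $\pi\in\Lambda_2(\eta)$ satisfies $\gamma_2(\pi)\le\Gamma_\theta/(1-\kappa)$. If (B1) and (B2) hold, then $\gamma_2(\pi)\le\Gamma_\theta$.
\end{theorem}

\section{Mathematical Tools}
\label{sec:tools}

Fix $\theta$ and let $h=(h_1,\dots,h_K)$ with $h_x=dq_\theta^x/dq_\theta^0-1$. Define the cost of one slot at rate $p$, and its quadratic approximation, by
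\[
f_\theta(p)=\DD\Big((1-|p|)q_\theta^0+\sum_xp(x)q_\theta^x\,\Big\Vert\,q_\theta^0\Big),
\qquad
C_\theta(w)=\frac12\int(w\cdot h)^2\,dq_\theta^0 .
\]
The function $f_\theta$ is convex and $f_\theta(0)=0$. For $s\ge0$ we have $C_\theta(s\bar P)=\frac{s^2}{2}\chi_2(\sum_x\bar P(x)q_\theta^x\Vert q_\theta^0)$. By (A1) and (A2), $C_\theta$ is therefore continuous and positive on the simplex, and its sublevel sets in $\RR_+^K$ are compact. Since $I_\theta(s\bar P)=sI_\theta(\bar P)$, maximizing over $s$ shows that
\begin{equation}
\Gamma_\theta=\max_{w\in\mathcal W_\theta}I_\theta(w),
\qquad
\mathcal W_\theta=\{w\in\RR_+^K:C_\theta(w)\le\eta\}.
\label{eq:max}
\end{equation}
The maximum is attained because $I_\theta$, an infimum of linear functions, is upper semicontinuous. It is positive because $I_\theta(\one)>0$. We let $w_\theta$ be the lexicographically smallest maximizer.

The first lemma records two standard bounds. The lower one is used in \cite{WWZ}, and versions of the upper one appear in \cite{CB,LB}.

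\begin{lemma}\label{l:cost}
For every policy and every $n$,
\[
nf_\theta(\EE_\theta T_n/n)\le\mathsf D_\theta(n)\le\sum_{t=1}^n\EE_\theta f_\theta(p_t).
\]
\end{lemma}
\begin{proof}
Given $Z^{t-1}$, the action $X_t$ has rate $\EE_\theta[p_t|Z^{t-1}]$. By the chain rule,
$\mathsf D_\theta(n)=\sum_{t\le n}\EE_\theta f_\theta(\EE_\theta[p_t|Z^{t-1}])$.
Both bounds now follow from Jensen's inequality, since $\sum_{t\le n}\EE_\theta p_t=\EE_\theta T_n$.
\end{proof}

The second lemma is the expansion behind the square-root law \cite{Bloch,WWZ}.

\begin{lemma}\label{l:taylor}
As $n\to\infty$, $nf_\theta(w/\sqrt n)\to C_\theta(w)$ uniformly on bounded subsets of $\RR_+^K$.
\end{lemma}
\begin{proof}
We have $f_\theta(p)=\int F(p\cdot h)\,dq_\theta^0$ with $F(u)=(1+u)\log(1+u)-u$. Moreover $0\le F(u)\le u^2$ for $u\ge-1$, and $F(u)\sim u^2/2$ as $u\to0$. By (A2) and dominated convergence, $nf_\theta(w_n/\sqrt n)\to C_\theta(w)$ whenever $w_n\to w$. Uniformity follows by compactness.
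\end{proof}

A \emph{block} is a run of slots whose number and common rate are fixed before it starts. Its log-likelihood ratios are
\[
A_{\theta,\lambda}=\sum_{t\in\text{block}}\log\frac{d\nu_\theta^{X_t}}{d\nu_\lambda^{X_t}}(Y_t).
\]
If $g\in\Theta$ is chosen before the block starts, then $e^{A_{g,\theta}}$ has mean one under $\PP_\theta$, conditionally on the past and on the actions of the block. Markov's inequality gives
\begin{equation}
\PP_\theta(A_{g,\theta}\ge\ell)\le e^{-\ell}.
\label{eq:markov}
\end{equation}

\begin{lemma}\label{l:lln}
In (P1), fix $w\in\RR_+^K$ and consider a block of $N$ slots at rate $w/\sqrt n$, where $s=N/\sqrt n\to\infty$. Then $A_{\theta,\lambda}/s\to\sum_xw(x)\DD(\nu_\theta^x\Vert\nu_\lambda^x)$ in $\PP_\theta$-probability.
\end{lemma}
\begin{proof}
Only the non-null actions with $w(x)>0$ contribute. The number of plays of such an action is binomial with mean $sw(x)\to\infty$, so it equals $sw(x)(1+o_P(1))$. Given the actions, the corresponding terms of $A_{\theta,\lambda}$ are i.i.d.\ with finite mean $\DD(\nu_\theta^x\Vert\nu_\lambda^x)$, and the law of large numbers applies.
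\end{proof}

\section{Proof of Theorem~\ref{t1}}
\label{sec:p1}

\subsection{Construction of Covert Policy}

Fix $0<\gamma<\min_\theta\Gamma_\theta$, let $n$ be large, and set $m=\lceil n^{3/4}\rceil$. A \emph{round} lasts $n$ slots and consists of two blocks.
\begin{enumerate}
\item \emph{Guess.} Play $m$ slots at rate $\one/\sqrt n$. Let $g$ be a maximum likelihood estimate from this block.
\item \emph{Confirm.} Play $n-m$ slots at rate $w_g/\sqrt n$. Accept if, on this block, $A_{g,\lambda}\ge\gamma\sqrt n$ for all $\lambda\ne g$.
\end{enumerate}
If the round accepts, the policy stops and outputs $g$. Otherwise it discards its data and starts a new round.

\subsection{Analysis of Covert Policy}

\paragraph{Stopping time}
Let $\theta$ be the true hypothesis. By Lemma~\ref{l:lln} for the first block, each $A_{\theta,\lambda}$ with $\lambda\neq\theta$ is positive with probability tending to one, so $\PP_\theta(g=\theta)\to1$. Given $g=\theta$, the same lemma for the second block shows that each $A_{\theta,\lambda}/\sqrt n$ converges in probability to a limit of at least $I_\theta(w_\theta)=\Gamma_\theta>\gamma$. A round therefore accepts with a probability $a_\theta\to1$. Hence $\PP_\theta(\tau>n)\to0$, and $\tau$ is almost surely finite because the rounds are i.i.d.

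\paragraph{Relative entropy}
By Lemmas~\ref{l:cost} and~\ref{l:taylor}, together with $m/n\to0$ and $\PP_\theta(g=\theta)\to1$,
\begin{equation}
\mathsf D_\theta(n)\le mf_\theta(\one/\sqrt n)+\sum_{\lambda\in\Theta}\PP_\theta(g=\lambda)\,nf_\theta(w_\lambda/\sqrt n)
\longrightarrow C_\theta(w_\theta)\le\eta .
\label{eq:round}
\end{equation}

\paragraph{Estimation error}
A round can accept a guess $g\neq\theta$ only if $A_{g,\theta}\ge\gamma\sqrt n$. By \eqref{eq:markov}, this has probability at most $e^{-\gamma\sqrt n}$. Summing over the rounds,
\[
\PP_\theta(\psi\ne\theta)\le\sum_{k\ge0}(1-a_\theta)^ke^{-\gamma\sqrt n}=e^{-\gamma\sqrt n}/a_\theta .
\]

\paragraph{Achievable exponent}
The policy belongs to $\Lambda_1(\eta)$ and has exponent at least $\gamma$. Letting $\gamma\uparrow\min_\theta\Gamma_\theta$ proves the theorem. \hfill$\square$

\begin{remark}
The expected number of rounds is $1/a_\theta\to1$, and \eqref{eq:round} bounds the expected cost of each. The policy thus also satisfies $\EE_\theta\tau=n(1+o(1))$ and $\sup_t\mathsf D_\theta(t)\le\eta+o(1)$.
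\end{remark}

\section{Proof of Theorem~\ref{t2}}
\label{sec:p2}

Reliability forces $I_\theta(\EE_\theta T_n)$ to be large, and covertness forces it to be small. The next lemma makes this precise for arbitrary policies in (P1) and (P2).

\begin{lemma}\label{l:conv}
(a) If $P_{\rm err}\le\delta<1$, then for every $n$
\[
I_\theta(\EE_\theta T_n)\ge\big(\PP_\theta(\tau\le n)-\delta\big)\log(1/\delta)-\log2 .
\]
(b) Along any sequence of policies and horizons $n\to\infty$ with $\limsup\mathsf D_\theta(n)\le\eta$,
\[
I_\theta(\EE_\theta T_n)\le(\Gamma_\theta+o(1))\sqrt n .
\]
\end{lemma}
\begin{proof}
(a) The event $\mathcal E=\{\tau\le n,\ \psi\text{ is correct for }\theta\}$ is determined by $(X^n,Y^n)$. It satisfies $\PP_\theta(\mathcal E)\ge\PP_\theta(\tau\le n)-\delta$, and $\PP_\lambda(\mathcal E)\le\delta$ for every $\lambda\in\Alt(\theta)$. The chain rule and data processing give
\[
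\sum_x\EE_\theta T_n(x)\,\DD(\nu_\theta^x\Vert\nu_\lambda^x)
=\DD(P_{X^nY^n;\theta}\Vert P_{X^nY^n;\lambda})
\ge\PP_\theta(\mathcal E)\log(1/\delta)-\log2,
\]
since $\DD(\mathrm{Ber}(a)\Vert\mathrm{Ber}(b))\ge a\log(1/b)-\log 2$. Take the infimum over $\lambda$.

(b) Let $v=\EE_\theta T_n/\sqrt n$ and fix $\eta'>\eta$. Suppose that $C_\theta(v)>\eta'$ along a subsequence, and scale $v$ down to a vector $v'$ with $C_\theta(v')=\eta'$. The vectors $v'$ are bounded. By convexity, scaling down does not increase $f_\theta$. Lemmas~\ref{l:cost} and~\ref{l:taylor} then yield
\[
\mathsf D_\theta(n)\ge nf_\theta(v/\sqrt n)\ge nf_\theta(v'/\sqrt n)\to\eta',
\]
a contradiction. So eventually $C_\theta(v)\le\eta'$, and \eqref{eq:max} gives $I_\theta(v)\le\Gamma_\theta\sqrt{\eta'/\eta}$. Let $\eta'\downarrow\eta$.
\end{proof}

Now let $\pi\in\Lambda_1(\eta)$ and $0<\gamma<\gamma_1(\pi)$; if $\gamma_1(\pi)=0$ there is nothing to prove. For large $n$, Lemma~\ref{l:conv} applies with $\delta=e^{-\gamma\sqrt n}$ and gives, for every $\theta$,
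\[
(\gamma-o(1))\sqrt n\le I_\theta(\EE_\theta T_n)\le(\Gamma_\theta+o(1))\sqrt n .
\]
Hence $\gamma\le\min_\theta\Gamma_\theta$, and we let $\gamma\uparrow\gamma_1(\pi)$. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}
\label{sec:p3}

\subsection{Construction of Policy}

We use the same scheme, except that the guess also sets the length of the second block. In (P2), $f$, $C$ and $\mathcal W$ do not depend on the parameter. Fix $\epsilon>0$. A \emph{round at level $\ell$} consists of two blocks.
\begin{enumerate}
\item \emph{Guess.} Play $m=\lceil\ell^{3/2}\rceil$ slots at rate $\one/\ell$, and let $g\in\RR^K$ be the vector of empirical means. If $g$ is undefined or has no unique best arm, replace it by a fixed vector that has one.
\item \emph{Confirm.} Play $N=m+\lceil(1+\epsilon)^2\ell^2/\Gamma_g^2\rceil$ slots at rate $w_g/\sqrt N$. Accept if, on this block, $A_{g,\lambda}\ge\ell$ for all $\lambda\in\Alt(g)$.
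\end{enumerate}
With $L=\log(1/\delta)$, the policy runs fresh rounds at levels $L+1,L+2,\dots$ until one accepts, and then outputs the best arm of $g$. Since $\mathcal W$ is bounded and $N\ge m$, all rates are valid once $\delta$ is below some $\delta_0$. For larger $\delta$ we use the policy for $\delta_0$.

\subsection{Analysis of the Policy}

\paragraph{Stopping time}
We first show that a round accepts with probability tending to one as $\ell\to\infty$. Limits of random quantities are in $\PP_\theta$-probability.

The number $\sqrt{2I_a(w)}$ is the distance from $a$ to $\Alt(a)$ in the seminorm $(\sum_xw(x)u(x)^2)^{1/2}$. For $a$ near $\theta$ we have $\Alt(a)=\Alt(\theta)$, so the triangle inequality gives
\begin{equation}
\big|\sqrt{2I_a(w)}-\sqrt{2I_\theta(w)}\big|\le\sqrt{|w|}\,\|a-\theta\|_\infty .
\label{eq:lip}
\end{equation}
The first block plays each arm $\sqrt\ell\,(1+o_P(1))$ times, so $g\to\theta$. By \eqref{eq:max} and \eqref{eq:lip}, $\Gamma_g\to\Gamma_\theta$, and therefore $\sqrt N/\ell\to(1+\epsilon)/\Gamma_\theta$.

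Any one coordinate of $g$ can be moved by $2\|g\|_\infty+1$ so as to reach $\Alt(g)$: downwards for the best arm and upwards for the others. Hence
\[
\Gamma_g=I_g(w_g)\le\tfrac12w_g(x)(2\|g\|_\infty+1)^2\qquad\text{for every }x,
\]
so the coordinates of $w_g$ are bounded away from zero with probability tending to one. In the second block, the counts $M(x)$, which are binomial given $g$, and the empirical means $\bar Y(x)$ consequently satisfy
\[
M(x)=\sqrt N\,w_g(x)(1+o_P(1)),\qquad \bar Y\to\theta .
\]
For Gaussian observations,
\[
A_{g,\lambda}=\frac12\sum_xM(x)\big(\bar Y(x)-\lambda(x)\big)^2-\frac12\sum_xM(x)\big(\bar Y(x)-g(x)\big)^2 .
\]
The second sum does not involve $\lambda$ and equals $\sqrt N\,o_P(1)$. With probability tending to one, $\Alt(g)=\Alt(\bar Y)=\Alt(\theta)$. On this event, \eqref{eq:lip} applied to $\bar Y$ and to $g$ gives
\[
\inf_{\lambda\in\Alt(g)}\frac{A_{g,\lambda}}{\sqrt N}
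=I_{\bar Y}(w_g)+o_P(1)=I_g(w_g)+o_P(1)=\Gamma_\theta+o_P(1).
\]
Thus $\inf_{\lambda\in\Alt(g)}A_{g,\lambda}/\ell\to1+\epsilon$, which proves the claim.

Let $r_L$ be the supremum of the rejection probabilities at levels $\ell\ge L$. We have shown that $r_L\to0$. In particular, $\tau$ is almost surely finite, and the first round accepts with probability tending to one. It follows that $\tau/L^2\to(1+\epsilon)^2/\Gamma_\theta^2$ in probability, and the quantile $\tau_{\sup}/L^2$ has the same limit.

\paragraph{Confidence}
For any $\theta\in\RR^K$, an incorrect output in round $k$ means that $\theta\in\Alt(g)$, and so requires $A_{g,\theta}\ge L+k$. By \eqref{eq:markov}, $P_{\rm err}\le\sum_{k\ge1}e^{-L-k}\le\delta$.

\paragraph{Relative entropy}
We have $m/\ell^2\to0$, $N\ge m$ and $w_g\in\mathcal W$. By Lemma~\ref{l:taylor}, the cost of a round is therefore
\[
mf(\one/\ell)+Nf(w_g/\sqrt N)\le\eta+o(1),
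\]
uniformly in $g$ and in $\ell\ge L$. The expected number of rounds is at most $1/(1-r_L)$. Lemma~\ref{l:cost} then gives $\sup_t\mathsf D_\theta(t)\le\eta+o(1)$.

\paragraph{Achievable exponent}
The policy belongs to $\Lambda_2(\eta)$ and has exponent $\Gamma_\theta/(1+\epsilon)$. Letting $\epsilon\downarrow0$ proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{t4}}
\label{sec:p4}

Let $L=\log(1/\delta)$ and $n=\tau_{\sup}$. We may assume that $n$ is finite for all small $\delta$, since otherwise $\gamma_2(\pi)=0$. Then $n$ is an integer and $\PP_\theta(\tau\le n)\ge1-\kappa$. As $I_\theta(\EE_\theta T_n)\le nI_\theta(\one)$, Lemma~\ref{l:conv}(a) forces $n\to\infty$. The two parts of that lemma give
\[
(1-\kappa-o(1))L\le I_\theta(\EE_\theta T_n)\le(\Gamma_\theta+o(1))\sqrt n,
\]
which is the first assertion.

Now assume (B1) and (B2). By (B2), the quantile $n$ satisfies $n/\EE_\theta\tau\to1$, so $\tau/n\to1$ in probability. Fix $\epsilon>0$ and let $n'=\lfloor(1+\epsilon)n\rfloor$. Then $\PP_\theta(\tau\le n')\to1$, and it remains to show that few probes occur between $n$ and $n'$.

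Let $B=1+D\sup_t\|\hat\theta_t-\theta\|_\infty$, and regard the observations of each arm as an i.i.d.\ sequence drawn in advance. The mean of the first $k$ of them has fourth central moment $3/k^2$. Summing over $k$ and over the arms bounds $\EE_\theta\sup_t\|\hat\theta_t-\theta\|_\infty^4$, so that $\EE_\theta B\le b$ for a constant $b$ independent of $\delta$. By (B1),
\[
\Phi(\theta)/B\le p_t\le B\,\Phi(\theta)\qquad\text{for }t\le\tau .
\]
Markov's inequality gives $\PP_\theta(B\le2b)\ge1/2$, so for small $\delta$ the event $\{B\le2b,\ \tau\ge n/2\}$ has probability at least $1/4$. Hence
\[
\EE_\theta T_n\ge\frac{n}{16b}\,\Phi(\theta),
\qquad
\EE_\theta T_{n'}-\EE_\theta T_n\le\epsilon nb\,\Phi(\theta)\le16b^2\epsilon\,\EE_\theta T_n .
\]
The function $I_\theta$ is monotone and homogeneous. Applying Lemma~\ref{l:conv}(a) at $n'$ and Lemma~\ref{l:conv}(b) at $n$, we obtain
\[
(1-o(1))L\le I_\theta(\EE_\theta T_{n'})\le(1+16b^2\epsilon)(\Gamma_\theta+o(1))\sqrt n .
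\]
Letting $\delta\to0$ and then $\epsilon\to0$ gives $\gamma_2(\pi)\le\Gamma_\theta$. \hfill$\square$

\end{document}
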